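\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\br}[1]{\left\langle #1\right\rangle}

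\title{Zero-SNR Analyticity of the Vector MMSE\\Does Not Imply Gaussianity in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observe a random vector $X\in\R^d$ through $Y_s=\sqrt{s}X+Z$, with
independent standard Gaussian noise $Z$. For $d=1$ and sub-Gaussian $X$,
Zhang proved that the minimum mean-square error is analytic at $s=0$, or
rational in $s$, only when $X$ is Gaussian, and proposed vector channels as
a further direction. We show that both statements fail for all sufficiently
large $d$. There is a non-Gaussian finite mixture of centered Gaussian laws
whose MMSE is a rational function of $s$ on all of $[0,\infty)$. Its mutual
information is analytic at zero, and its Fisher information along the heat
flow is rational in time.

The input consists of independent blocks of dimension at most $12$. We
compute the information of each block exactly and prove that the
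transcendental parts can be made to cancel with positive integer
multiplicities. The proof gives no numerical value for the total dimension.
We also show that scalar blocks can never cancel: a sub-Gaussian vector with
independent coordinates is Gaussian if its MMSE is analytic at zero.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ be a square-integrable input to the vector Gaussian channel
\begin{equation}
    Y_s=\sqrt{s}\,X+Z,\qquad Z\sim N(0,\Id_d),\quad Z\perp X,
\end{equation}
and write
\begin{equation}
    \mmse_X(s)=\E\bigl|X-\E[X\mid Y_s]\bigr|^2,
    \qquad I_X(s)=I(X;Y_s),\qquad s\geq0.
\end{equation}
These functions are linked by the I--MMSE identity $I_X'=\frac12\mmse_X$
\cite[Theorem~2]{GSV}. We call such a function \emph{analytic at zero} if
it is the sum of a convergent power series on some interval
$[0,\varepsilon)$.

For scalar inputs with all moments, the MMSE has right derivatives of every
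order at zero \cite{GWSV}, and their algebraic structure is studied in
\cite{Ledoux,MPS}. Zhang \cite{Zhang} showed that the resulting series is
very rarely convergent. If $d=1$ and
\begin{equation}
    \E e^{\beta|X|^2}<\infty\quad\text{for some }\beta>0,
    \label{eq:subgaussian}
\end{equation}
then each of the following forces $X$ to be Gaussian: analyticity of
$\mmse_X$ at zero, rationality of $\mmse_X$, and analyticity of $I_X$ at
zero. The reason is that a non-Gaussian moment-generating function (MGF) has
complex zeros, and the Borel singularities they create cannot all cancel.
Vector channels are listed in \cite[Section~8]{Zhang} as a direction for
further work.

The later work known to us concerns whether the MMSE determines the input.
Lara Benitez \cite{LB} constructs two incongruent heavy-tailed laws with the
same MMSE, and surveys identification theorems of Koide and Badalov that
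build on \cite{Zhang}. His construction also cancels a discrepancy by
superposing translated profiles. There, both signs are available because a
correction can be added to either of two laws. We have a single law, so
every multiplicity must be positive. Another heat-flow property, the
log-convexity of Fisher information, is known to hold on the line and fail
in higher dimension \cite{ZFGW}. We know of no earlier counterexample to
zero-SNR rigidity under \eqref{eq:subgaussian}.

Our main result is that none of Zhang's three characterizations extends to
arbitrary dimension, even for finite Gaussian mixtures.

\begin{theorem}[A non-Gaussian input with rational MMSE]
\label{thm:main}
There is an integer $d_0$ such that, for every $d\geq d_0$, some
non-Gaussian random vector $X\in\R^d$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Its law is a finite mixture, with equal weights, of centered Gaussian
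laws. Their covariances are obtained from one positive definite diagonal
matrix $\Sigma$ by permuting its diagonal entries. In particular,
\eqref{eq:subgaussian} holds.
\item Its coordinates split into independent groups of size at most $12$.
\item There is a rational function $R\in\Q(s)$, with no pole on
$[0,\infty)$, such that for all $s\geq0$,
\begin{align}
    I_X(s)&=\tfrac12\log\det(\Id+s\Sigma)+R(s),
    \label{eq:main-I}\\
    \mmse_X(s)&=\tr\bigl[\Sigma(\Id+s\Sigma)^{-1}\bigr]+2R'(s).
    \label{eq:main-mmse}
\end{align}
\end{enumerate}
Thus $\mmse_X$ is rational, and both $\mmse_X$ and $I_X$ are analytic at
zero.
\end{theorem}

\begin{corollary}[Rational Fisher information]
\label{cor:fisher}
For $X$ as in Theorem~\ref{thm:main}, the Fisher information of
$X+\sqrt t\,Z$ is a rational function of $t>0$.
\end{corollary}

The number $12$ in part (ii) cannot be replaced by $1$.

\begin{theorem}[Rigidity for independent coordinates]
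\label{thm:independent}
Let $d\geq1$, and let $X\in\R^d$ have independent coordinates and satisfy
\eqref{eq:subgaussian}. If $\mmse_X$ is analytic at zero, then $X$ is
Gaussian, possibly degenerate.
\end{theorem}

Only the sum of the scalar MMSEs is assumed analytic here, so
Theorem~\ref{thm:independent} is not a formal consequence of the scalar
theorem. Its case $d=1$ is that theorem, which we thereby obtain without
coefficient asymptotics.

The construction has three steps. First, we use mixtures of two Gaussian
laws that differ by exchanging the variances of pairs of planes. Their
mutual information is expressed through a single transcendental function
$b$, which satisfies
\[
    b(a)+b(a+1)=\frac1{2a+1}.
\]
Adding Gaussian noise to the input translates the argument of $b$, and so
can reverse its sign modulo rational functions. This alone does not give
cancellation, because $b$ comes with rational coefficients whose poles are
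translated too. Second, we record those poles in a vector of five Laurent
polynomials in the translation operator, which we call a symbol. We exhibit
blocks whose symbols positively span $\R^5$ at every point of $[0,\infty]$,
after rescaling and up to closure. Third, a local-to-global argument turns
this into an exact relation with nonnegative integer coefficients. The
coefficients say how many independent copies of each smoothed block to take.

The first step uses the integral representation of the Jensen--Shannon
divergence from \cite{FT}. Related closed forms for two circular Gaussians
in one plane occur for noncoherent fading channels \cite{RMO}. The third
step is a one-variable local-to-global principle of the type proved by
Einsiedler, Mouat, and Tuncel \cite{EMT}. The new ingredients are the
reduction to symbols and the choice of blocks that supplies all signs.

Section~\ref{sec:blocks} introduces the blocks, and
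Section~\ref{sec:symbols} computes their symbols.
Section~\ref{sec:signs} produces the positive relation.
Section~\ref{sec:scalar} rules out cancellation among scalar inputs.
The theorems are deduced in Section~\ref{sec:completion}, and
Appendix~\ref{app:positive} proves the local-to-global lemma.

\paragraph{Notation.}
Logarithms are natural, and $(-1)!!=1$. We write $t=1/s$, so that observing
$Y_s$ is equivalent to observing $X+\sqrt t\,Z$. We fix
\begin{equation}
    N=2401,\qquad g(\kappa)=1-\frac1{4\kappa^2}.
\end{equation}
The proof uses only that $N$ is large and that $N\equiv1\pmod{24}$.

\section{Variance-exchange blocks}
\label{sec:blocks}

A \emph{cell} is an affine function $a(t)=\alpha t+c$ with slope
$\alpha\in\{1,N\}$ and $c\in\Q$. A \emph{block} is a finite nonempty set $B$
of cells. It is \emph{admissible} if $c>1/2$ for each of its cells.

An admissible block defines an input $X_B\in\R^{4|B|}$. Draw one uniform
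sign $\epsilon$. Given $\epsilon$, draw independently for each cell a
centered Gaussian vector in $\R^2\times\R^2$ with covariance
\begin{equation}
    \diag\left(\frac{c+\epsilon/2}{\alpha}\,\Id_2,\;
               \frac{c-\epsilon/2}{\alpha}\,\Id_2\right).
    \label{eq:cell-covariance}
\end{equation}
Let $\Sigma_B$ be the conditional covariance of $X_B$ given $\epsilon=1$.
For any block, and any $t$ at which all its cells exceed $1/2$, put
\begin{equation}
    J_B(t)=\frac14\int_\R
    \left(1-\prod_{a\in B}\frac{a(t)^2-1/4}{a(t)^2+\tau^2}\right)
    \frac{\dd\tau}{(\tau^2+1/4)\cosh\pi\tau}.
    \label{eq:J-def}
\end{equation}

\begin{proposition}[Information of a block]
\label{prop:block}
If $B$ is admissible, then
\begin{equation}
    I_{X_B}(s)=\tfrac12\log\det(\Id+s\Sigma_B)+J_B(1/s),\qquad s>0.
\end{equation}
The function $J_B$ is real analytic on $(0,\infty)$, and
$J_B(t)=O(t^{-2})$ as $t\to\infty$.
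\end{proposition}

\begin{proof}
Let $Y=X_B+\sqrt t\,Z$. Since $\epsilon\to X_B\to Y$ is a Markov chain,
\[
    I(X_B;Y)=I(X_B;Y\mid\epsilon)+I(\epsilon;Y).
\]
The two conditional covariances have the same spectrum, so the first term
is $\frac12\log\det(\Id+s\Sigma_B)$.

For $0<\operatorname{Re}k<1$ one has
$\int_0^\infty r^{-k-1}\log(1+r)\dd r=\pi/(k\sin\pi k)$. Mellin inversion on
the line $k=1/2+i\tau$ gives, for $p,q>0$,
\[
    p\log\left(1+\frac qp\right)
    =\frac12\int_\R\frac{p^{1-k}q^k}{k\cosh\pi\tau}\dd\tau .
\]
Exchange $p$ and $q$, replace $\tau$ by $-\tau$, and add:
\begin{equation}
    p\log\left(1+\frac qp\right)+q\log\left(1+\frac pq\right)
    =\frac12\int_\R\frac{p^{1-k}q^k}{(\tau^2+1/4)\cosh\pi\tau}\dd\tau .
    \label{eq:JS}
\end{equation}
Take $p$ and $q$ to be the two conditional densities of $Y$. Half the
integral of the left side is then $H(\epsilon\mid Y)$. Fubini's theorem
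applies on the right because $\int\sqrt{pq}\leq1$.

If $\gamma_v$ is the density of $N(0,v\,\Id_2)$, then
\[
    \int_{\R^2}\gamma_v^{1-k}\gamma_w^k
    =\frac{v^kw^{1-k}}{kv+(1-k)w}.
\]
A cell contributes this factor and the one with $v,w$ exchanged, where
$v,w=(a(t)\pm1/2)/\alpha$. Their product is
$(a(t)^2-1/4)/(a(t)^2+\tau^2)$. Hence $\int p^{1-k}q^k$ is the product in
\eqref{eq:J-def}. The case $p=q=1$ of \eqref{eq:JS} shows that the term $1$
in \eqref{eq:J-def} contributes $\log2$. Therefore
$I(\epsilon;Y)=\log2-H(\epsilon\mid Y)=J_B(t)$.

For $\operatorname{Re}t>0$ we have $|a(t)\pm i\tau|>1/2$, so
\eqref{eq:J-def} is holomorphic in that half-plane. Finally,
$1-\prod f_i\leq\sum(1-f_i)$ for $f_i\in[0,1]$, which gives
$0\leq J_B(t)\leq\sum_{a\in B}(2a(t))^{-2}$ for $t>0$.
\end{proof}

For $a>0$ define
\begin{equation}
    b(a)=\frac14\int_\R\frac{a\dd\tau}{(a^2+\tau^2)\cosh\pi\tau}
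        =\frac14\int_0^\infty\frac{e^{-a\xi}}{\cosh(\xi/2)}\dd\xi .
    \label{eq:b-def}
\end{equation}
The two integrals agree because
$a/(a^2+\tau^2)=\int_0^\infty e^{-a\xi}\cos\tau\xi\dd\xi$ and the Fourier
transform of $1/\cosh\pi\tau$ is $1/\cosh(\xi/2)$. The second one gives
\begin{equation}
    b(a)+b(a+1)=\frac1{2a+1}.
    \label{eq:b-shift}
\end{equation}

\begin{lemma}[Closed form]
\label{lem:closed}
For every block $B$ and all sufficiently large $t$,
\begin{equation}
    J_B(t)=\sum_{a\in B}r_a(t)\,b(a(t)),
    \qquad
    r_a=\frac1a\prod_{a'\in B\setminus\{a\}}\frac{a'^2-1/4}{a'^2-a^2}.
    \label{eq:closed}
\end{equation}
\end{lemma}

\begin{proof}
For large $t$ the numbers $a(t)$ are distinct and exceed $1/2$. Regard the
left side of
\[
    \frac1{\tau^2+1/4}
    \left(1-\prod_{a\in B}\frac{a^2-1/4}{a^2+\tau^2}\right)
    =\sum_{a\in B}\frac{a\,r_a}{a^2+\tau^2}
\]
as a rational function of $\tau^2$. It is regular at $-1/4$ and vanishes at
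infinity. Its poles are the points $-a^2$, which are simple with residues
$a\,r_a$. This proves the identity. Now insert it in \eqref{eq:J-def}.
\end{proof}

\begin{example}[One cell]
For $B=\{t+1\}$ we get $J_B(t)=b(t+1)/(t+1)$. By \eqref{eq:b-def},
$b(a)=\frac12\sum_{j\geq0}(-1)^j/(a+j+1/2)$. The poles of $J_B(1/s)$
accumulate at $s=0$, so this four-dimensional input is not a counterexample.
These are the poles that we must cancel.
\end{example}

\section{Translations and symbols}
\label{sec:symbols}

\subsection{Reduction to polar parts}

We work with germs of functions at $t=+\infty$. For $h\in\Q$, let $x^h$
denote the translation
\[
    (x^hf)(t)=f(t-h).
\]
Then $x^hJ_B=J_{B'}$, where $B'=\{a(\,\cdot-h):a\in B\}$. The block $B'$ is
admissible whenever $-h$ is large enough.

Let $\cN$ be the $\Q$-linear span of $\Q(t)$ and of all germs
$P(t)b(a(t))$, where $P\in\Q[t]$ and $a$ is a cell. This space is invariant
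under the translations $x^h$. We write $\equiv$ for congruence modulo $\cN$.

\begin{lemma}[Removing polynomial coefficients]
\label{lem:kill}
If $f\in\cN$, then $(1+x)^kf\in\Q(t)$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
The slope $\alpha$ of a cell is an odd integer, so \eqref{eq:b-shift} shows
that $b(a(t)-\alpha)+b(a(t))\in\Q(t)$. Modulo $\Q(t)$, the operator $1+x$
therefore sends $P(t)b(a(t))$ to $(P(t)-P(t-1))b(a(t))$. Each application
lowers the degree of $P$.
\end{proof}

It remains to handle the poles of the coefficients $r_a$. For $\kappa\in\Q$
put
\begin{equation}
    e_\alpha(\kappa)=\frac{b(\alpha t+\kappa)}{t},
    \qquad\text{so that}\qquad
    e_\alpha(\kappa+1)\equiv-e_\alpha(\kappa).
    \label{eq:e-def}
\end{equation}
A \emph{collision} of $B$ is a zero of a cell, or of the sum or difference
of two distinct cells. Call $B$ \emph{simple} if at each collision only one
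of these functions vanishes, with pairs counted as unordered.

\begin{lemma}[Collision formula]
\label{lem:collision}
If $B$ is simple, then $J_B\equiv\sum_{t_0}x^{t_0}w_{t_0}$, where the sum
runs over its collisions and
\begin{equation}
w_{t_0}=
\begin{cases}
\displaystyle\frac{\Pi}{\alpha}\,e_\alpha(0),
   & a(t_0)=0=\kappa,\\[2.2ex]
\displaystyle-\frac{g(\kappa)\,\Pi}{2(\alpha+\alpha')}
   \bigl(e_\alpha(\kappa)+e_{\alpha'}(-\kappa)\bigr),
   & a(t_0)=-a'(t_0)=\kappa,\\[2.2ex]
\displaystyle\frac{g(\kappa)\,\Pi}{2(\alpha'-\alpha)}
   \bigl(e_\alpha(\kappa)-e_{\alpha'}(\kappa)\bigr),
   & a(t_0)=a'(t_0)=\kappa.
\end{cases}
\label{eq:collision}
\end{equation}
Here $\alpha,\alpha'$ are the slopes of $a,a'$, and $\Pi$ is the product of
$(a''(t_0)^2-1/4)/(a''(t_0)^2-\kappa^2)$ over the cells $a''$ not involved
in the collision.
\end{lemma}

\begin{proof}
Each $r_a$ has only simple poles, and they are rational. Its polynomial part
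contributes an element of $\cN$ to \eqref{eq:closed}. A pole at $t_0$
contributes its residue times
\[
    \frac{b(a(t))}{t-t_0}=x^{t_0}e_\alpha(a(t_0)).
\]
In the first case only $r_a$ can have a pole, with residue $\Pi/\alpha$. In
the other two cases $\kappa\neq0$, and the singular factor of $r_a$ is
\[
    \frac{a'^2-1/4}{a(a'-a)(a'+a)}.
\]
Its residue is $-g(\kappa)/(2(\alpha+\alpha'))$ when $a=-a'=\kappa$, and
$g(\kappa)/(2(\alpha'-\alpha))$ when $a=a'=\kappa$. Exchanging the two cells
gives the residue of $r_{a'}$.
\end{proof}

\subsection{Six families of symbols}

Only five germs will be needed:
\begin{equation}
\begin{gathered}
    E_1=e_1(0),\qquad E_N=e_N(0),\\
    D_\pm=e_1(\pm\tfrac16)-e_N(\pm\tfrac16),\qquad
    G=e_N(\tfrac16)+e_N(-\tfrac16).
\end{gathered}
\end{equation}
Put $y=x^{1/(12N)}$. A vector $v\in\Q[y,y^{-1}]^5$ is a \emph{symbol} of $B$
if
\begin{equation}
    v_1E_1+v_2E_N+v_3D_++v_4D_-+v_5G\equiv cJ_B
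    \quad\text{for some rational }c>0.
    \label{eq:symbol-def}
\end{equation}
We never need symbols to be unique. We use the same five letters for the
standard basis of $\R^5$, and regard a symbol also as an $\R^5$-valued
function of a real variable $x>0$.

Write $\br{h}=x^h+x^{-h}$. For $u\in\Z+\{0,\pm1/6\}$, the germ
$e_1(u)-e_N(u)$ is congruent to $D(u)$, where
\begin{equation}
    D(j)=(-1)^j(E_1-E_N),\qquad D(j\pm\tfrac16)=(-1)^jD_\pm,
    \qquad j\in\Z.
    \label{eq:Du}
\end{equation}

\begin{proposition}[Available symbols]
\label{prop:symbols}
Each of the following is a symbol of a block with at most three cells:
\begin{align}
    &E_\alpha, &&\alpha\in\{1,N\},\tag{S1}\label{S1}\\
    &H(x^{1/\alpha})E_\alpha, &&\alpha\in\{1,N\},\tag{S2}\label{S2}\\
    &-\tfrac58\br{\tfrac16}E_1+D_++D_-+G,\tag{S3}\label{S3}\\
    &-\tfrac58\br{\tfrac1{6N}}E_N+G,\tag{S4}\label{S4}\\
    &\tfrac{475}{112}\br{\tfrac{11}{6N}}E_N-G,\tag{S5}\label{S5}\\
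    &D(u)+A_u(x)E_1+\widetilde A_u(x)E_N,
      &&u\in\Z+\{0,\pm\tfrac16\},\ |u|\geq1.\tag{S6}\label{S6}
\end{align}
Here $H$ is a Laurent polynomial, $A_u,\widetilde A_u\in\Q[y,y^{-1}]$, and
\begin{align}
    H(x)&<0 &&\text{if }|\log x|\leq1/100,\label{eq:H-negative}\\
    |A_u(x)|+|\widetilde A_u(x)|&\leq3N\,x^{-u/2}
       &&\text{if }x^u\geq1.\label{eq:A-bound}
\end{align}
\end{proposition}

\begin{proof}
In each case we list the collisions. They are distinct, so
Lemma~\ref{lem:collision} applies. Note that at a zero of a cell, $\Pi$ is
the product of the values $g(a''(t_0))$.

\emph{One cell.} For $B=\{\alpha t\}$ we have $\alpha J_B=E_\alpha$, which
is \eqref{S1}.

\emph{Three cells of equal slope.} Let
$B=\{\alpha t-10,\ \alpha t+10,\ \alpha t+11\}$. The cells vanish at
$\alpha t=10,-10,-11$, and their pairwise sums vanish at
$\alpha t=0,-1/2,-21/2$. At the last two collisions $2\kappa$ is an odd
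integer, so $e_\alpha(\kappa)+e_\alpha(-\kappa)\equiv0$. At $t=0$ we have
$\kappa=10$, $e_\alpha(\pm10)\equiv E_\alpha$, and
\[
    \Pi=\frac{121-1/4}{121-100}=\frac{23}4.
\]
Hence $\alpha J_B\equiv H(x^{1/\alpha})E_\alpha$, where
\begin{equation}
    H(x)=g(20)g(21)\,x^{10}+g(20)g(1)\,x^{-10}+g(21)g(1)\,x^{-11}
         -\frac{23}{8}\,g(10).
\end{equation}
Since $g(1)=3/4$, the three positive coefficients sum to less than $5/2$.
For $|\log x|\leq1/100$ this gives
\[
    H(x)<\frac52e^{0.11}-\frac{23}8\cdot\frac{399}{400}<2.80-2.86<0.
\]
This proves \eqref{S2} and \eqref{eq:H-negative}.

\emph{Two cells of equal slope.} For
$B=\{\alpha t+\kappa,\ \alpha t-\kappa\}$ with $\kappa>0$, the collisions
are at $\alpha t=\pm\kappa$ and $t=0$. Thus
\begin{equation}
    \alpha J_B\equiv g(2\kappa)\br{\tfrac\kappa\alpha}E_\alpha
      -\frac{g(\kappa)}4\bigl(e_\alpha(\kappa)+e_\alpha(-\kappa)\bigr).
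\end{equation}
For $\kappa=1/6$ we have $g(2\kappa)=-5/4$ and $g(\kappa)=-8$. Dividing by
$2$ gives \eqref{S3} when $\alpha=1$ and \eqref{S4} when $\alpha=N$. For
$\kappa=11/6$ we have $g(2\kappa)=475/484$, $g(\kappa)/4=28/121$, and
$e_N(\pm11/6)\equiv e_N(\mp1/6)$. Taking $\alpha=N$ and dividing by $28/121$
gives \eqref{S5}.

\emph{Two cells of different slopes.} Put $n=(N+1)/2=1201$ and $w=(N-1)nu$,
and let $B=\{t,\ Nt-w\}$. There are four collisions. The two cells are equal
at $t=nu$ and opposite at $t=(n-1)u$. The second vanishes at
$t=w/N=nu-nu/N$, and the first at $t=0$.

The number $(n-1)u=1200u$ is an even integer. Hence
$e_\alpha(nu)\equiv e_\alpha(u)$ and $e_\alpha(\pm(n-1)u)\equiv E_\alpha$,
and we obtain
\begin{align*}
    x^{-nu}J_B\equiv{}&\frac{g(nu)}{2(N-1)}\,D(u)
      -\frac{g((n-1)u)}{2(N+1)}\,x^{-u}(E_1+E_N)\\
     &+\frac{g(w/N)}{N}\,x^{-nu/N}E_N+g(w)\,x^{-nu}E_1 .
\end{align*}
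The left side is $J_{B'}$ for a translate $B'$ of $B$. For $|u|\geq1$, all
four values of $g$ lie in $[3/4,1]$. Dividing by the coefficient of $D(u)$
gives \eqref{S6}. If $x^u\geq1$, each power of $x$ on the right is at most
$x^{-u/2}$, because $n/N>1/2$. The bound \eqref{eq:A-bound} follows from
$\frac83(N-1)\bigl(\frac1{N+1}+\frac1N+1\bigr)\leq3N$.
\end{proof}

\section{Cancellation with positive multiplicities}
\label{sec:signs}

Any six symbols are linearly dependent over $\Q(y)$. An input, however, can
only realize a relation whose coefficients are nonnegative. The next lemma
reduces the existence of such a relation to a pointwise condition.

Let $K_+$ be the set of functions in $\Q(y)$ that are finite and strictly
positive on $(0,\infty)$. Given $\cV\subset\Q[y,y^{-1}]^m$, let $\cC$ be the
set of nonempty finite sums $\sum p_iv_i$ with $p_i\in K_+$ and
$v_i\in\cV$. For $y_0\in[0,\infty]$, let $\cC(y_0)\subset\R^m$ be the closed
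convex cone generated by the values at $y_0$ of those members of $\cC$ that
are finite there.

\begin{lemma}[Local-to-global positivity]
\label{lem:positive}
Suppose that $\cC(y_0)=\R^m$ for every $y_0\in[0,\infty]$. Then there are
$k\geq1$, vectors $v_1,\dots,v_k\in\cV$, and nonzero polynomials
$p_1,\dots,p_k$ in $y$ with nonnegative integer coefficients such that
$\sum_ip_iv_i=0$.
\end{lemma}

This principle is known in greater generality \cite{EMT}. The form used here
is proved in Appendix~\ref{app:positive}.

To verify its hypothesis at the endpoints, we rescale three coordinates. Let
\[
    \Omega=\diag\left(1,1,\br{\tfrac1{12}},\br{\tfrac1{12}},
                          \br{\tfrac1{12}}\right)
\]
in the basis $E_1,E_N,D_+,D_-,G$. The exponent is chosen so that
\begin{equation}
    \frac{11}{6N}<\frac1{12}<\frac16.
    \label{eq:exponents}
\end{equation}

\begin{proposition}[All signs occur]
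\label{prop:signs}
Let $\cV$ consist of the vectors $\Omega v$, with $v$ one of the symbols
\eqref{S1}--\eqref{S6}. Then $\cC(y_0)=\R^5$ for every $y_0\in[0,\infty]$.
\end{proposition}

\begin{proof}
Write $x_0=y_0^{12N}$. Suppose first that $0<x_0<\infty$. Since
$\Omega(x_0)$ is invertible, it suffices to show that the closed convex cone
$C$ generated by the values of \eqref{S1}--\eqref{S6} at $x_0$ is $\R^5$.
For this it is enough that
\begin{equation}
    -E_1\in C\quad\text{and}\quad-E_N\in C.
    \label{eq:goal}
\end{equation}
Indeed, by \eqref{S1}, $C$ then contains the span of $E_1$ and $E_N$.
Subtracting elements of this span from \eqref{S4}--\eqref{S6} gives both
signs of $G$, $D_+$, and $D_-$.

\emph{Case 1: $x_0=1$.} Here \eqref{eq:goal} follows from \eqref{S2}, since
$H(1)<0$.

\emph{Case 2: $0<x_0<\infty$ and $x_0\neq1$.} In \eqref{S6}, let
$|u|\to\infty$ in a fixed class modulo $2$, with $u$ of the same sign as
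$\log x_0$. Then $D(u)$ is constant, and the other terms tend to zero by
\eqref{eq:A-bound}. By \eqref{eq:Du}, $C$ contains the subspace
\[
    W=\operatorname{span}\{E_1-E_N,\ D_+,\ D_-\}.
\]
So it remains to show that $-E_N\in C$.

Put $\xi=|\log x_0|$. If $\xi\leq24$, then $\xi/N<1/100$, and \eqref{S2}
with $\alpha=N$ is a negative multiple of $E_N$. If $\xi>24$, add \eqref{S3}
and \eqref{S5}. Modulo $W$, the sum is $E_N$ times
\[
    -\frac54\cosh\frac\xi6+\frac{475}{56}\cosh\frac{11\xi}{6N}
    \;\leq\;-\frac58e^{\xi/6}+9e^{\xi/100}.
\]
This is negative, because $\xi(1/6-1/100)>3$ and $\frac58e^3>9$.

\emph{Case 3: $x_0\in\{0,\infty\}$.} Apply $\Omega$ to each symbol and let
$x\to x_0$, using \eqref{eq:exponents}. The symbol \eqref{S1} gives $E_1$.
The symbol \eqref{S3}, divided by $\br{1/6}$, gives $-\frac58E_1$. The
symbols \eqref{S4} and \eqref{S5}, divided by $\br{1/12}$, give $G$ and
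$-G$.

In \eqref{S6}, fix $u$ in any allowed class modulo $2$, with its sign chosen
so that $x^u\to\infty$. If $u\in\Z$, the limit is $D(u)$. Otherwise the
limit is $D(u)$ after division by $\br{1/12}$. All these divisors lie in
$K_+$. Hence $\cC(y_0)$ contains both signs of each of $E_1$, $E_1-E_N$,
$D_+$, $D_-$, and $G$.
\end{proof}

\begin{corollary}[A rational sum of blocks]
\label{cor:sum}
There are admissible blocks $B_1,\dots,B_\ell$, with $\ell\geq1$ and
repetitions allowed, each having at most three cells, such that
$\sum_jJ_{B_j}$ agrees on $(0,\infty)$ with an element of $\Q(t)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:positive} and Proposition~\ref{prop:signs}, and cancel
$\Omega$. By \eqref{eq:symbol-def}, after clearing the positive rational
constants we obtain
\[
    f=\sum_ip_i(y)J_{B_i'}\in\cN,
\]
where the $B_i'$ are blocks from Proposition~\ref{prop:symbols} and the
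$p_i$ are nonzero polynomials with nonnegative integer coefficients.

By Lemma~\ref{lem:kill}, there is a $k$ such that $x^{-L}(1+x)^kf\in\Q(t)$
for every integer $L$. Expanding the operators into monomials writes this
germ as a nonempty sum of terms $x^hJ_{B_i'}$. For large $L$, all the
translated blocks are admissible. We have thus found admissible blocks and
coprime $P_1,P_2\in\Q[t]$ with $P_2\sum_jJ_{B_j}=P_1$ for large $t$. Both
sides are real analytic on $(0,\infty)$ by Proposition~\ref{prop:block}. So
the identity holds on that whole interval, and $P_2$ has no zero there.
\end{proof}

\section{Noncancellation for scalar inputs}
\label{sec:scalar}

In this section $X$ has independent coordinates and satisfies
\eqref{eq:subgaussian}. Let $W_1,\dots,W_{2d}$ be the variables
$\pm X_1,\dots,\pm X_d$. Following \cite{Zhang}, put
\begin{equation}
    Q_j(s,z)=\E e^{zW_j-sW_j^2/2},\qquad
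    F(s,z)=\sum_{j=1}^{2d}\frac{(\partial_zQ_j)^2}{Q_j}
          =\sum_{k\geq0}F_k(z)s^k.
\end{equation}
Each $Q_j$ is holomorphic for $|s|<\beta$ and $z\in\C$, and satisfies
$\partial_sQ_j=-\frac12\partial_z^2Q_j$. Let $\cZ$ be the union of the zero
sets of the MGFs $Q_j(0,\cdot)$. It is closed, discrete, and does not
contain $0$. On each compact $K\subset\C\setminus\cZ$, Cauchy's estimate
gives
\begin{equation}
    \sup_K|F_k|\leq C_K^{k+1}.
    \label{eq:Fk}
\end{equation}

The function $F$ is even in $z$, so $F_k(z)=\sum_qf_{k,2q}z^{2q}$ near zero.
The MMSE is additive over independent coordinates and invariant under
reflection. Applying \cite[Proposition~3.2]{Zhang} to each $W_j$ therefore
gives the asymptotic expansion, as $s\downarrow0$,
\begin{equation}
    2\bigl(\E|X|^2-\mmse_X(s)\bigr)\sim\sum_{n\geq0}a_ns^n,
    \qquad a_n=\sum_{k+q=n}(2q-1)!!\,f_{k,2q}.
    \label{eq:series}
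\end{equation}

The first step is the vanishing of a weighted contour integral. Statements
of this kind for the difference of two MMSE functions are proved in
\cite[Lemma~7.2]{LB}. Earlier versions using the Borel transform are
attributed in \cite[Section~1.5]{LB} to Koide and Badalov.

\begin{lemma}[Vanishing weighted residues]
\label{lem:residue}
Suppose that $\sum a_ns^n$ has positive radius of convergence. Let $\Gamma$
be a circle disjoint from $\cZ$. Then, for all small complex $s\neq0$,
\begin{equation}
    \rho(s):=\oint_\Gamma e^{-z^2/(2s)}F(s,z)\dd z=0.
\end{equation}
\end{lemma}

\begin{proof}
For an integer $L\geq0$ and $z$ near zero, define
\[
    \Psi_L(z)=\sum_{k\geq0}\frac1{(k+L)!}\int_0^z
       \left(\frac{z^2-w^2}2\right)^{k+L}F_k(w)\dd w .
\]
The beta integral
\[
    \frac1{m!}\int_0^z\left(\frac{z^2-w^2}2\right)^mw^{2q}\dd w
    =\frac{(2q-1)!!}{(2m+2q+1)!!}\,z^{2m+2q+1}
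\]
gives $\Psi_L(z)=\sum_na_nz^{2n+2L+1}/(2n+2L+1)!!$. By hypothesis this is an
entire function.

By \eqref{eq:Fk}, the defining series also continues $\Psi_L$ along every
path from $0$ in $\C\setminus\cZ$, with the integrals taken along that path.
Use a path that goes to $\Gamma$, runs once around it, and returns by the
same route. An entire function has no monodromy, so
\[
    \sum_{k\geq0}\frac1{(k+L)!}\oint_\Gamma
       \left(\xi-\frac{w^2}2\right)^{k+L}F_k(w)\dd w=0
\]
for all small $\xi=z^2/2$. The $j$th derivative of the left side at $\xi=0$
is the coefficient of $s^{j-L}$ in the Laurent series of $\rho$. Since
$j,L\geq0$ are arbitrary, all those coefficients vanish.
\end{proof}

The second step compares the Gaussian mass $1/2$ of a half-line with a
parity constraint.

\begin{proposition}[Scalar zeros cannot cancel]
\label{prop:scalar}
If $\sum a_ns^n$ has positive radius of convergence, then $\cZ$ is empty.
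\end{proposition}

\begin{proof}
Suppose that $z_0\in\cZ$. Let $\Gamma$ be a circle centered at $z_0$ whose
closed disc contains no other point of $\cZ$. Let $\nu_j\geq0$ be the order
of $Q_j(0,\cdot)$ at $z_0$, so that $\sum_j\nu_j\geq1$. With
$\phi(v)=(2\pi)^{-1/2}e^{-v^2/2}$ and small complex $\sigma\neq0$, set
\[
    q_j(\sigma,z)=Q_j(\sigma^2,z),\qquad
    U_j(\sigma,z)=\int_0^{z/\sigma}\phi(v)\,Q_j(\sigma^2,\sigma v)\dd v,
\]
and
\begin{equation}
    m(\sigma)=\sum_j\frac1{2\pi i}\oint_\Gamma
       U_j\,\frac{\partial_zq_j}{q_j}\dd z .
    \label{eq:mass}
\end{equation}
This function is holomorphic in a punctured disc. It is odd, because each
$U_j$ is odd in $\sigma$.

The backward heat equation gives
\[
    \partial_\sigma\bigl[\phi(v)Q_j(\sigma^2,\sigma v)\bigr]
    =-\partial_v\bigl[\phi(v)(\partial_zQ_j)(\sigma^2,\sigma v)\bigr],
\]
and hence
\[
    \partial_\sigma U_j
    =\phi(0)\,\partial_zq_j(\sigma,0)-\phi(z/\sigma)\,\partial_zq_j
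     -\frac z{\sigma^2}\,\phi(z/\sigma)\,q_j .
\]
Now differentiate \eqref{eq:mass}. The term in which $\partial_\sigma$ falls
on $\partial_zq_j/q_j$ vanishes. Indeed,
$\partial_\sigma(\partial_zq_j/q_j)=\partial_z(\partial_\sigma q_j/q_j)$ and
$\partial_zU_j=\sigma^{-1}\phi(z/\sigma)q_j$, so integration by parts leaves
an integrand that is entire in $z$. We obtain
\[
    m'(\sigma)=\phi(0)\sum_j\nu_j\,\partial_zq_j(\sigma,0)
               -\frac{\phi(0)}{2\pi i}\,\rho(\sigma^2).
\]
By Lemma~\ref{lem:residue}, $m'$ extends holomorphically to $\sigma=0$. So
does $m$, and oddness gives $m(\sigma)\to0$ as $\sigma\to0$.

On the other hand, $m(\sigma)$ is the sum of $U_j(\sigma,\zeta)$ over $j$
and over the $\nu_j$ zeros $\zeta$ of $q_j(\sigma,\cdot)$ inside $\Gamma$,
counted with multiplicity. These zeros tend to $z_0$. Take
$\sigma=\varepsilon z_0$ with $\varepsilon\downarrow0$, and put
$\lambda=\zeta/z_0$, so that $\lambda\to1$. Then
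\[
    U_j(\sigma,\zeta)
    =\int_0^{1/\varepsilon}\lambda\,\phi(\lambda r)\,
        Q_j(\sigma^2,\varepsilon r\zeta)\dd r
    \longrightarrow\int_0^\infty\phi(r)\dd r=\frac12 .
\]
Dominated convergence applies because $\varepsilon r\zeta$ stays bounded and
$\operatorname{Re}\lambda^2\geq1/2$ eventually. Thus
$m(\varepsilon z_0)\to\frac12\sum_j\nu_j\neq0$, a contradiction.
\end{proof}

\section{Proofs of the theorems and interpretation}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the blocks of Corollary~\ref{cor:sum}, and let
$X=(X_{B_1},\dots,X_{B_\ell})$ with independent entries. Put
\[
    d_0=4\sum_j|B_j|,\qquad \Sigma=\bigoplus_j\Sigma_{B_j},\qquad
    R(s)=\sum_jJ_{B_j}(1/s).
\]
Conditioning on the $\ell$ signs gives (i), and $|B_j|\leq3$ gives (ii). By
\eqref{eq:cell-covariance}, each coordinate is an equal mixture of two
centered Gaussians whose variances differ by $1/\alpha$. Its fourth cumulant
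is $3/(4\alpha^2)\neq0$, so $X$ is not Gaussian.

By Corollary~\ref{cor:sum}, $R\in\Q(s)$ and $R$ has no pole on $(0,\infty)$.
By Proposition~\ref{prop:block}, $R(s)=O(s^2)$ as $s\downarrow0$, so $R$ is
regular at zero with $R(0)=R'(0)=0$. The same proposition and additivity of
mutual information give \eqref{eq:main-I} for $s>0$. The I--MMSE identity
then gives \eqref{eq:main-mmse}. Both formulas also hold at $s=0$, since
$I_X(0)=0$ and $\mmse_X(0)=\E|X|^2=\tr\Sigma$.

For $d>d_0$, append independent standard Gaussian coordinates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
The entropy of $X+\sqrt t\,Z$ is $I_X(1/t)+\frac d2\log(2\pi et)$. By de
Bruijn's identity, the Fisher information is twice its $t$-derivative,
namely $d/t-\mmse_X(1/t)/t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
If $\mmse_X$ is analytic at zero, then \eqref{eq:series} converges. By
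Proposition~\ref{prop:scalar}, the MGF of each coordinate has no zero. It is
entire of order at most two, so Hadamard factorization makes that coordinate
Gaussian \cite[Lemma~2.1]{Zhang}. Independence makes $X$ Gaussian.
\end{proof}

The example shows which step of the scalar argument is lost in high
dimension. The MGF of each block is the average of two distinct exponentials
of quadratic forms, so the MGF of $X$ still has complex zeros. The Borel
transform of the zero-SNR series is nevertheless entire. What fails is the
passage from MGF zeros to a surviving singularity. For scalar inputs, every
zero adds the same amount $1/2$ to the limit of \eqref{eq:mass}, and this
prevents cancellation. For the blocks used here,
Proposition~\ref{prop:signs} shows that every sign is available.

\begin{remark}[Matrix-valued SNR]
Rigidity does hold in every dimension if the whole SNR matrix is varied.
Assume \eqref{eq:subgaussian}, and suppose that $I(X;S^{1/2}X+Z)$ is a
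convergent power series in the entries of $S$ for small positive
semidefinite $S$. Taking $S=s\,vv^{\mathsf T}$ with $|v|=1$ shows that
$I_{v\cdot X}$ is analytic at zero. By \cite[Corollary~1.3]{Zhang}, every
$v\cdot X$ is Gaussian, and hence so is $X$. Theorem~\ref{thm:main} shows
that the ray $S=s\,\Id$ does not suffice in high dimension.
\end{remark}

Define $k_*$ as the least $k$ for which rigidity fails among sub-Gaussian
vectors made of independent groups of at most $k$ coordinates. Our two
theorems give
\[
    2\leq k_*\leq12.
\]
We have not determined $k_*$ or the least total dimension of a
counterexample. The construction also leaves open whether rigidity holds for
bounded vector inputs.

\appendix

\section{Proof of the local-to-global lemma}
\label{app:positive}

We use the following classical theorem of Poincar\'e and P\'olya
\cite[Theorem~56]{HLP}. If a real polynomial $P$ is strictly positive on
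$[0,\infty)$, then $(1+y)^MP(y)$ has nonnegative coefficients for all large
$M$.

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
The set $\cC$ is closed under addition and under multiplication by $K_+$.
Its members are finite on $(0,\infty)$.

\emph{Step 1: uniform approximation of a constant vector.}
Fix $f\in\R^m\setminus\{0\}$ and $\varepsilon>0$. For each
$y_0\in[0,\infty]$, the hypothesis gives $v\in\cC$ with
$|v(y_0)-f|<\varepsilon$. We may assume that $v$ is finite on all of
$[0,\infty]$. To arrange this, multiply it by
\[
    \frac1{1+y^M},\qquad \frac{y^M}{1+y^M},\qquad\text{or}\qquad
    \frac{c\,y^M}{1+y^{2M}},
\]
according as $y_0=0$, $y_0=\infty$, or $0<y_0<\infty$. Here $M$ is large,
and the rational $c>0$ makes the last factor close enough to $1$ at $y_0$.

The inequality $|v-f|<\varepsilon$ persists near $y_0$. By compactness,
there are finitely many such vectors $v_i$ and a continuous partition of
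unity $(\chi_i)$ on $[0,\infty]$ with
$\sup|\sum_i\chi_iv_i-f|<\varepsilon$. By the Weierstrass theorem, each
$\chi_i$ is a uniform limit of strictly positive polynomials in $y/(1+y)$
with rational coefficients. These belong to $K_+$. Hence there is
$v_f\in\cC$ with
\[
    \sup_{[0,\infty]}|v_f-f|<\varepsilon .
\]

\emph{Step 2: an exact relation.}
Apply Step 1 to the standard basis $f_1,\dots,f_m$ and to
$f_0=-(f_1+\dots+f_m)$. Let $A$ be the matrix with columns
$v_{f_1},\dots,v_{f_m}$. For small $\varepsilon$, it is invertible on
$[0,\infty]$, and $(c_1,\dots,c_m)^{\mathsf T}=-A^{-1}v_{f_0}$ is uniformly
close to $(1,\dots,1)^{\mathsf T}$. Each $c_i$ is in $\Q(y)$, and therefore
in $K_+$. Thus
\[
    0=v_{f_0}+\sum_{i=1}^mc_iv_{f_i}\in\cC.
\]

\emph{Step 3: nonnegative coefficients.}
We now have a nonempty relation $\sum p_iv_i=0$ with $p_i\in K_+$ and
$v_i\in\cV$. Each $p_i$ is a quotient of two polynomials that are positive
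on $(0,\infty)$. After clearing denominators, $p_i=y^{k_i}P_i$ with
$P_i\in\Q[y]$ strictly positive on $[0,\infty)$. Multiply the relation by
$(1+y)^M$ for large $M$, and then by a positive integer that makes all
coefficients integral.
\end{proof}

\end{document}
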